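# Every Oracle Below No 1-Generic Computes an Almost Perfectly Predictable Sequence with No Optimal Blind Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary sequence may admit computable predictors with arbitrarily small upper error rates, but none with error rate zero. We ask which oracles compute such sequences. For blind predictors, which see only the position of the next bit, it is shown that every oracle not computable from a 1-generic set does so. For limit computable oracles we prove an exact result: such an oracle computes a sequence that is generically computable but not coarsely computable if and only if it is not computable from a 1-generic set. We also construct an oracle that computes no blind example and yet lies below no limit computable 1-generic set. This refutes the converse of a theorem of Hirschfeldt, Jockusch, McNicholl and Schupp. Finally, an oracle computes a process with the two properties obtained by Kalociński and Steifer if and only if it is high.

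## 1 Introduction

A basic question about any prediction problem is whether it has a best solution. For stationary ergodic processes, a single strategy attains the least possible asymptotic loss [1]. Kalociński and Steifer [2], extending their work on individual sequences [3], showed that non-stationary processes may behave differently. They constructed a process that computable predictors can guess with arbitrarily small error, although each of them is outperformed by another.

Their construction uses a listing of all total computable predictors, which is a powerful noncomputable resource. This leaves it unclear whether the phenomenon requires such power or accompanies nearly every kind of noncomputability. The present paper studies the oracles that can produce it.

The answer depends on how errors are measured. In [2], every predictor has a positive *lower* error rate. We show that this can be arranged with exactly the high oracles. The problem becomes much more delicate when only the *upper* error rates must be positive and the good predictors must be *blind*, that is, unable to look at past bits.

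The blind problem belongs to the theory of coarse and generic computability of Jockusch and Schupp [4]. Hirschfeldt, Jockusch, McNicholl and Schupp [6] observed, using [4, 5], that examples exist in every degree that is not limit computable and in every nonzero computably enumerable (c.e.) degree. They asked whether examples exist in every nonzero degree, and found that they do not: a limit computable 1-generic set computes none. They also showed that below an arbitrary 1-generic set, every generically computable sequence is coarsely computable. In other words, if a program never errs on such a sequence and halts on a set of density one, then some total program has error rate zero. To our knowledge, the converses of these two results have not been settled.

We prove the converse of the second result for limit computable oracles. It follows that every oracle that computes no blind example lies below a 1-generic set. One might then expect these oracles to be exactly those below limit computable 1-generic sets, since Slaman and Solovay [7] showed that this class consists of the oracles that do not help inductive inference. We prove that this expectation is false. We do not obtain an exact description of the oracles that compute no blind example.

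## 2 Prerequisites

We use standard computability theory [8]. The empty string is $\lambda$. For $x=x_1x_2\ldots$ we write $x_1^n=x_1\ldots x_n$. The first $n$ bits of an oracle $A$ are denoted by $A{\restriction}n$. For $n\ge1$, let $e(n)$ be the exponent of $2$ in $n$. The set $\{n:e(n)=e\}$ has density $2^{-e-1}$.

**Definition 1** (predictors and errors, following [2])**.** *A proper predictor is a total computable function $f:\{0,1\}^*\to\{0,1\}$. It is blind if $f(\sigma)$ depends only on $|\sigma|$. We put*

$$\varsigma(f,x_1^n)=\frac{\#\{j\le n:f(x_1^{j-1})\ne x_j\}}{n},$$

*and write $\varsigma_+(f,x)$ and $\varsigma_-(f,x)$ for the upper and lower limits of these numbers.*

Let $\varphi_0,\varphi_1,\ldots$ effectively list the partial computable functions from $\{0,1\}^*$ to $\{0,1\}$.

**Definition 2** (blind predictability)**.** *A sequence $x$ is*

- *approximable if for every $\epsilon>0$ some blind proper predictor $f$ has $\varsigma_+(f,x)<\epsilon$;*
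- *coarsely computable if some blind proper predictor $f$ has $\varsigma_+(f,x)=0$;*
- *generically computable if some partial computable function $\psi$ has a domain of density one and satisfies $\psi(j)=x_j$ on its domain.*

*An oracle $A$ is tame if every approximable $x\le_T A$ is coarsely computable.*

In the notation of [6], approximability means $\gamma(x)=1$. Every generically computable sequence is approximable [6, Lemma 1.7].

An oracle $A$ is *limit computable* if $A\le_T\emptyset'$, *low* if $A'\le_T\emptyset'$, and *high* if $\emptyset''\le_T A'$. A sequence $G$ is *1-generic* if, for every c.e. set $V$ of strings, some prefix of $G$ either belongs to $V$ or has no extension in $V$. The two results of [6] mentioned above are as follows.

- **(H1)** If $G$ is 1-generic, then every generically computable $x\le_T G$ is coarsely computable [6, Corollary 5.2].
- **(H2)** Every oracle computable from a limit computable 1-generic set is tame [6, Theorem 5.11].

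## 3 Statement of the results

**Theorem 1.** *For a limit computable oracle $A$, the following are equivalent.*

1. *$A$ is not computable from any 1-generic set.*
2. *$A$ computes a generically computable sequence $x$ with $\varsigma_+(f,x)>0$ for every proper predictor $f$, blind or not.*
3. *$A$ computes a generically computable sequence that is not coarsely computable.*

The restriction to limit computable oracles cannot be dropped. Weakly 2-random oracles satisfy the first condition, since no 1-generic set computes a Martin-Löf random set. They fail the third by [6, Theorem 5.3]. The following consequence, however, applies to all oracles.

**Corollary 1.** *Every tame oracle is low and is computable from a 1-generic set. In particular, every oracle below no 1-generic set computes an approximable sequence on which no blind proper predictor attains the infimum of the upper errors.*

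The difficulty in Theorem 1 is that the sequence must depend on the oracle enough to defeat every predictor, while an oracle-free program must determine almost all of its bits. We divide an attack on a predictor into $m$ small steps. Each step is taken only after we receive a computable certificate that the preceding step took effect. Thus only one step of each attack is ever in doubt. If the oracle lies below no 1-generic set, enough certificates arrive for some attack to be completed. We then repeat with a larger $m$.

The next theorem shows that the converse of (H2) fails. Hence the 1-generic set in Corollary 1 cannot always be limit computable, although the tame oracle itself always is.

**Theorem 2.** *There is a tame oracle that is not computable from any limit computable 1-generic set.*

Finally, we return to the setting of [2]. A binary process $X$ is *$A$-computable* if the probabilities $P(X_1^{|\sigma|}=\sigma)$ are $A$-computable reals, uniformly in $\sigma$.

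**Theorem 3.** *An oracle $A$ is high if and only if some $A$-computable process $X$ has both of the following properties.*

1. *For every proper $f$ there is a proper $f'$ with $\varsigma_-(f',X)<\varsigma_-(f,X)$ almost surely.*
2. *For every $\epsilon>0$ there is a proper $f$ with $\varsigma_+(f,X)<\epsilon$ almost surely.*

*If $A$ is high, the process can be taken to be deterministic.*

## 4 Proof of Theorem 1

The second condition trivially implies the third, and the third implies the first by (H1). For the remaining implication we need two lemmas.

A *tree* is a set of strings closed under prefixes. It has $A$ as a *path* if it contains every prefix of $A$. A *tight cover* of $A$ is a c.e. set of strings that contains no prefix of $A$ but intersects every c.e. tree having $A$ as a path. This notion and the next lemma go back to Chong and Downey [9]. We include a proof for the formulation used here.

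**Lemma 1.** *If $A$ has no tight cover, then $A$ is computable from a 1-generic set.*

*Proof.* It suffices to find a 1-generic $G\in\mathbb N^\omega$ that computes $A$. The binary sequence $0^{G_1}10^{G_2}1\ldots$ is then 1-generic and has the same degree.

List the c.e. binary trees as $Z_0,Z_1,\ldots$ and the c.e. subsets of $\mathbb N^*$ as $V_0,V_1,\ldots$. We effectively label some nodes of $\mathbb N^*$ by binary strings. A *fresh child* of a node is obtained by appending a number larger than all numbers seen so far.

Give the empty node the label $\lambda$ and call $Q(\lambda,0,\emptyset)$. In general, $Q(\rho,e,F)$ receives a labelled node $\rho$, a number $e$ and a finite set $F$. It searches for all pairs $(j,\tau)$ such that $\tau$ properly extends the label of $\rho$ and belongs to $Z_i$ for every $i\in F\cup\{j\}$. For each pair found, it runs the following *branch*. All calls and branches are dovetailed.

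1. Give a fresh child $\rho'$ of $\rho$ the label $\tau$, and call $Q(\rho',e+1,F\cup\{j\})$.
2. Wait for an extension $\rho''$ of $\rho'$ to appear in $V_e$.
3. Stop the call from step 1 and all its descendants. Let $\tau'$ be the label of the longest labelled prefix of $\rho''$. Give a fresh child $\rho^*$ of $\rho''$ the label $\tau'$, and call $Q(\rho^*,e+1,F)$. We say that the branch *returns* $\tau'$.

By freshness, a node has no labelled extensions when it receives its label. Its label extends those of its labelled prefixes. The labelling therefore defines a Turing functional.

Two running calls, neither descending from the other, have incomparable roots. Also, an ancestor of a call can label a proper extension of that call's root only after stopping it. Thus, until step 3, all proper extensions of $\rho'$ that have labels received them from the call in step 1 or its descendants. Each such label was either checked to lie in $Z_j$ or copied from an earlier label on $\rho'$ or an extension of $\rho'$. Hence branch $(j,\tau)$ can return only a member of $Z_j$ extending $\tau$.

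We now choose, non-effectively, a sequence of calls $Q(\rho,e,F)$ for $e=0,1,\ldots$, starting with the initial one. We maintain that the call is never stopped, that the label of $\rho$ is a prefix of $A$, and that $A$ is a path of $Z_i$ for all $i\in F$.

Given such a call, let $Y$ be the c.e. set of strings returned by its branches. If some branch returns a prefix of $A$, choose the call made in step 3 of that branch. Its root extends a member of $V_e$.

Otherwise, since $Y$ is not a tight cover, some $Z_j$ has $A$ as a path and is disjoint from $Y$. Let $\tau$ be a prefix of $A$ longer than the label of $\rho$. Branch $(j,\tau)$ is eventually started and never returns. Choose the call made in its step 1. The root of this call has no extension in $V_e$.

The union $G$ of the chosen roots is 1-generic. Their labels are longer and longer prefixes of $A$, so $A\le_T G$. ∎

The next lemma supplies the certificates.

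**Lemma 2.** *Let $A$ be limit computable and have a tight cover. There are a function $g\le_T A$ and a c.e. set $L\subseteq\mathbb N^2$ such that*

1. *if $(n,s)\in L$, then $s<g(n)$;*
2. *if $t$ is partial computable with infinite domain, then $(n,t(n))\in L$ for infinitely many $n$.*

*Proof.* Fix a computable approximation $(A_s)$ to $A$ and a tight cover $Y$. Let $g(n)$ be the least $s\ge n$ with $A_s{\restriction}n=A{\restriction}n$. Put $(n,s)$ into $L$ if each string $A_u{\restriction}n$ with $n\le u\le s$ has a prefix in $Y$. The first property holds because $Y$ contains no prefix of $A$.

Suppose that the second fails for $t$. After removing finitely many arguments, we may assume that $(n,t(n))\notin L$ throughout the domain of $t$. In particular, $t(n)\ge n$. Let $\sigma_n$ be the longest common prefix of the strings $A_u{\restriction}n$ with $n\le u\le t(n)$.

Each prefix of $A$ is a prefix of $\sigma_n$ for all large $n$ in the domain. Hence the prefixes of the strings $\sigma_n$ form a c.e. tree with path $A$. This tree meets $Y$, so some $\sigma_n$ has a prefix in $Y$. Then $(n,t(n))\in L$, a contradiction. ∎

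Now let $A$ be limit computable and below no 1-generic set. By the two lemmas, we may fix $g$ and $L$ as above.

**Windows.** Put

$$N_n=2^{n^2},\qquad \ell_n=2^{-e(n)-1}N_n,\qquad I_n=(N_n-\ell_n,N_n].$$

The sequence $x$ will be zero outside the windows $I_n$, $n\ge4$. For these $n$ we have $\ell_n\ge N_n/(2n)\ge8N_{n-1}$.

Suppose that $\varphi_{e(n)}$ is defined on all strings shorter than $N_n$. Then there is $w_n\in\{0,1\}^{\ell_n}$ such that this predictor makes at least $\ell_n/4$ errors in $I_n$ on every string

$$\pi\,0^{N_n-\ell_n-N_{n-1}}\,w_n,\qquad \pi\in\{0,1\}^{N_{n-1}}. \tag{1}$$

Indeed, by Hoeffding's inequality a uniformly random $w_n$ fails for a given $\pi$ with probability at most $\exp(-\ell_n/8)$, and $2^{N_{n-1}}\exp(-\ell_n/8)<1$. Once the computations have converged, we find $w_n$ by exhaustive search.

**The strategies.** For each $e$ we run an oracle-free strategy in rounds $m=1,2,\ldots$. At stage $n\ge4$ with $e(n)=e$, it *opens* $n$ provided that, for every $n'$ it has opened before, $\varphi_e$ has converged by now on all strings shorter than $N_{n'}$. An opened number belongs to the current round.

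While round $m$ lasts, each of its numbers $n$ receives *marks* $t_1(n)<t_2(n)<\cdots$ as follows.

- $t_1(n)$ is the first stage after $n$ by which $\varphi_e$ has converged on all strings shorter than $N_n$. At this stage we compute $w_n$.
- $t_{i+1}(n)$ is the first stage after $t_i(n)$ by which $(n,t_i(n))$ has appeared in $L$.

The round ends as soon as one of its numbers receives mark $t_{m+1}$. Its numbers receive no marks afterwards.

For $n$ in round $m$, let

$$c(n)=\#\{i\le m:t_i(n)\text{ is defined}\},$$

$$v(n)=\#\{i\le m:t_i(n)\text{ is defined and }t_i(n)<g(n)\}.$$

Divide $I_n$ into $m$ consecutive pieces whose sizes differ by at most one. Let $x$ agree with $w_n$ on the first $v(n)$ pieces and be zero on the rest. On unopened windows, let $x$ be zero. We can find $v(n)$ by running the strategy for $g(n)$ stages, so $x\le_T A$.

If $t_{i+1}(n)$ is defined, then $t_i(n)<g(n)$ by Lemma 2. Therefore

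$$c(n)-1\le v(n)\le c(n), \tag{2}$$

and $v(n)=m$ whenever $t_{m+1}(n)$ is defined.

**Every proper predictor has positive upper error.** Let $\varphi_e$ be total, and suppose that its round $m$ never ends. Infinitely many numbers are opened in this round, and all of them receive mark $t_1$. Restricted to this round, each $t_i$ is partial computable. By Lemma 2, if $t_i$ has infinite domain, then so does $t_{i+1}$. Thus some number receives mark $t_{m+1}$, a contradiction.

Every round therefore ends, and each contains an $n$ for which $x$ equals $w_n$ on all of $I_n$. For this $n$, the string $x_1^{N_n}$ has the form (1). Consequently,

$$\varsigma_+(\varphi_e,x)\ge2^{-e-3}.$$

**The sequence is generically computable.** Whether $n$ is opened is decided at stage $n$. Let $\psi$ output zero outside the opened windows. Inside an opened window $I_n$, it waits for the round of $n$ to end, at which point $c(n)$ is known. It then outputs the bits of $w_n$ on pieces numbered below $c(n)$ and zero on pieces numbered above $c(n)$. By (2), all its answers are correct.

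Let $U$ be the set on which $\psi$ is undefined, and fix $e$. If $\varphi_e$ is not total, its strategy opens only finitely many numbers. If it is total, each round is finite, and $|U\cap I_n|\le\ell_n/m+1$ for $n$ in round $m$. In both cases $|U\cap I_n|/N_n\to0$ along the numbers with $e(n)=e$.

Since always $|I_n|/N_n=2^{-e(n)-1}$, it follows that $|U\cap I_n|=o(N_n)$ along all $n$. For $N_n/2<j\le N_{n+1}/2$ we obtain

$$|U\cap[1,j]|\le N_{n-1}+|U\cap I_n|=o(j).$$

Hence $U$ has density zero, and Theorem 1 is proved. ∎

*Proof of Corollary 1.* Let $A$ be tame. Adapting the coding of [4], set $x_j=1$ if $e(j)$ enters $A'$ within $j$ steps of its $A$-computable enumeration, and $x_j=0$ otherwise. Then $x\le_T A$. On $\{j:e(j)=e\}$, the sequence is eventually constant with value $A'(e)$. A blind predictor that knows the first $E$ of these values has upper error at most $2^{-E}$, so $x$ is approximable.

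By tameness, some blind proper predictor has error zero on $x$. The majority of its guesses on $\{j\le n:e(j)=e\}$ converges to $A'(e)$ as $n\to\infty$. Thus $A$ is low and, in particular, limit computable. If $A$ were below no 1-generic set, Theorem 1 would give an approximable $A$-computable sequence that is not coarsely computable. ∎

## 5 Proof of Theorem 2

We begin with a standard property of limit computable 1-generic sets, in the spirit of [10].

**Lemma 3.** *If $A$ is computable from a limit computable 1-generic set, then there is a computable sequence $C$ such that $\{j:A(j)\ne C(j)\}$ has no infinite c.e. subset.*

*Proof.* Let $A=\Psi^G$, where $G$ is 1-generic with computable approximation $(G_s)$. Given $j$, find $s\ge j$ such that $\Psi$ outputs a bit on input $j$ within $s$ steps with oracle $\eta_j=G_s{\restriction}s$. Let $C(j)$ be this bit.

If $W$ is infinite and c.e., every prefix of $G$ has an extension in $\{\eta_j:j\in W\}$. By genericity, some $\eta_j$ with $j\in W$ is a prefix of $G$. Then $C(j)=A(j)$. ∎

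Write $x[n]$ for the block of $x$ at positions $[2^n,2^{n+1})$, and $d$ for normalized Hamming distance. Suppose that a blind predictor $f$ guesses the sequence $z$, and put $D=\limsup_n d(x[n],z[n])$. Summing over blocks gives

$$D/2\le\varsigma_+(f,x)\le2D. \tag{3}$$

Let $\Phi_i$ list the oracle programs whose output on input $n$, if any, is a string of length $2^n$. Let $\theta_c$ list such programs without an oracle. Let $\chi_e$ list the partial computable functions from positions to bits.

We build $A$ on a tree of strategies. Strategies of one kind make $A$ differ from $\chi_e$ on an infinite c.e. set, by *freezing* bits. Strategies of the other kind look for two available computations of $\Phi_i(n)$ that are far apart, and use them to defeat $\theta_c$. Freezing makes old computations unavailable. The tree will ensure that this cannot cause the accumulation of small changes exploited in Section 4.

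**The strategies.** A node $\beta$ of length $2e$ works against $\chi_e$. It has two outcomes, $\infty$ and $\mathrm w$, with $\infty$ on the left. It keeps finite lists of *candidates* and *frozen* positions. A candidate is either *set* or *unset*.

Nodes of odd length have one outcome. The odd levels are assigned effectively to all triples $(i,c,\delta)$ with $\delta>0$ rational. Such a node $\nu$ is either inactive or active. An active node has a number $b_\nu$, its *base*, and is *searching*, *holding* or *finished*. The *guards* of $\nu$ are the even nodes $\beta$ such that $\nu$ extends $\beta\infty$.

A node has higher priority than its proper extensions and the nodes to its right. *Initializing* a node empties its lists or makes it inactive. A *fresh* number exceeds the current stage and all numbers and string lengths used so far.

A string is *admissible* for an active node $\nu$ if, wherever it is defined, it agrees with the current $A$ at positions up to $b_\nu$ and at positions frozen by guards of $\nu$.

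**The construction.** Initially $A$ is zero and all nodes are initialized. Stage $s$ has three phases.

*Phase 1.* For each $i\le s$, let $m$ be the number of *$i$-snapshots* recorded so far. If $\Phi_i$ with the current oracle $A{\restriction}s$ converges within $s$ steps on all $n\le m$, record $A{\restriction}s$ as the snapshot $\alpha^i_m$.

*Phase 2.* A searching node for $(i,c,\delta)$ requires attention if there are snapshots $\alpha^i_m,\alpha^i_{m'}$ admissible for it and a number $n\le\min(m,m')$ with

$$d\bigl(\Phi_i^{\alpha^i_m}(n),\Phi_i^{\alpha^i_{m'}}(n)\bigr)>2\delta.$$

A holding node requires attention if $\theta_c(n)$ has converged by stage $s$ for its stored $n$.

The node of highest priority that requires attention, if any, *acts*. It first initializes all nodes of lower priority and erases the candidates of its guards. If it was searching, it stores the two snapshots and $n$, and becomes holding. If it was holding, it picks a stored snapshot whose value at $n$ has distance greater than $\delta$ from $\theta_c(n)$. It overwrites the corresponding prefix of $A$ by this snapshot and becomes finished.

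*Phase 3.* Starting at the root and following outcomes, visit nodes of lengths $0,\ldots,2s+1$. At each visit, first initialize all nodes to the right of the visited node. A visited inactive odd node is *activated*: it receives a fresh base and becomes searching.

Suppose that an even node $\beta$ working against $\chi_e$ is visited and has $k$ frozen positions. Call a set candidate $j$ *safe* if, for every $i\le k$, the latest $i$-snapshot does not disagree with the current $A$ at $j$. This includes the cases in which there is no $i$-snapshot or it is too short.

- If there is a safe candidate, $\beta$ freezes one, erases all its candidates, and takes outcome $\infty$.
- Otherwise it takes outcome $\mathrm w$. If it has no unset candidate, it appoints a fresh one. If it has an unset candidate $j$ and $\chi_e(j)$ has converged by stage $s$, it initializes all nodes extending $\beta\mathrm w$, puts $A(j)=1-\chi_e(j)$, and declares $j$ set.

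**Lemma 4.** *As long as an active node $\nu$ is not initialized, the following hold.*

1. *$A$ does not change at positions up to $b_\nu$ or at positions frozen by its guards.*
2. *Once $\nu$ has stored two snapshots, of maximal length $\ell$, its guards freeze no new positions up to $\ell$, and only $\nu$ can change $A{\restriction}\ell$.*

*In particular, its stored snapshots remain admissible. Moreover, $A$ does not change at a set candidate of any node while it remains a candidate.*

*Proof.* Consider the current candidates of the guards of $\nu$, and the current candidates and bases of nodes of lower priority. All were chosen after the activation of $\nu$ and after its latest action. For actions this is immediate from Phase 2. At activation, the guards have just erased their candidates, the nodes to the right are initialized, and the proper extensions of $\nu$ have not been visited since $\nu$ and they were last initialized. By freshness, all these numbers exceed $b_\nu$, and also $\ell$ when it is defined. This proves the assertion about new frozen positions.

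We prove the other assertions by induction on the changes to $A$, simultaneously for all nodes. Suppose that $\beta$ sets a candidate while $\nu$ stays active. Then $\beta$ is a guard of $\nu$ or has lower priority. The candidate therefore exceeds $b_\nu$ and $\ell$, and by freshness it is not frozen by any node.

Suppose that a node $\nu'$ overwrites a prefix of $A$. By induction, the string it uses is admissible for $\nu'$. This settles the case $\nu'=\nu$. Otherwise $\nu'$ has lower priority, so its base exceeds $b_\nu$ and $\ell$. Let $j$ be frozen by a guard $\beta$ of $\nu$. If $\beta$ also guards $\nu'$, then admissibility preserves $A(j)$. If not, $\nu'$ lies to the right of $\beta\infty$. It was then initialized when $j$ was frozen, so its base exceeds $j$.

Finally, let $j$ be a set candidate of $\beta$. An overwriting node that has higher priority than $\beta$, or is guarded by $\beta$, first erases this candidate. Any other overwriting node was initialized when $j$ was set, so its base exceeds $j$. ∎

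The *true path* is the leftmost path whose nodes are visited infinitely often.

**Lemma 5.** *Each node on the true path is initialized finitely often. If an even node on it works against $\chi_e$ and has true outcome $\mathrm w$, then it sets only finitely many candidates and $\chi_e$ is not total.*

*Proof.* We use induction along the path. Nodes to the left of a given node are visited finitely often in total. An odd node acts at most twice per activation, so these nodes also act finitely often. By induction, the odd ancestors act finitely often, and the even ancestors with true outcome $\mathrm w$ set finitely many candidates. This proves the first assertion.

Suppose that $\beta$ has true outcome $\mathrm w$. Nodes extending $\beta\infty$ act only finitely often in total. Thus, from some stage on, the candidates of $\beta$ are never erased and its number $k$ of frozen positions is constant.

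Assume that $\beta$ sets infinitely many candidates. Choose one, $j$, that is set after this stage and exceeds the lengths of all $i$-snapshots for those $i\le k$ that have only finitely many. For every other $i\le k$, the latest snapshot is eventually one recorded after $j$ was set. By Lemma 4, $j$ is then permanently safe, and $\beta$ freezes another position. This is a contradiction.

Hence $\beta$ has a final unset candidate, on which $\chi_e$ diverges. ∎

The final bases along the true path are unbounded. By Lemma 4, the construction converges to an oracle $A$.

If $\chi_e$ is total, its node $\beta$ on the true path freezes infinitely many positions. Those frozen after the last activation of $\beta\infty$ form an infinite c.e. set. By Lemma 4, $A$ differs from $\chi_e$ throughout this set. Lemma 3 now shows that $A$ is below no limit computable 1-generic set.

**The oracle is tame.** Let $x\le_T A$ be approximable, say $x[n]=\Phi_i^A(n)$. There are infinitely many $i$-snapshots, which we denote by $\alpha_m$. For $m\ge n$, put

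$$a_m(n)=\Phi_i^{\alpha_m}(n),\qquad h(n)=a_n(n).$$

Then $h$ is computable and $\lim_m a_m(n)=x[n]$. By (3), it suffices to prove that $d(h(n),x[n])\to0$.

Call a node on the true path *$\delta$-accurate* if it is assigned $(i,c,\delta)$, where $\theta_c$ is total and $d(\theta_c(n),x[n])\le\delta$ for all $n$. By approximability, (3), and correction of finitely many blocks, such a $\theta_c$ exists for every rational $\delta>0$. It has infinitely many indices, so there are arbitrarily long $\delta$-accurate nodes.

A $\delta$-accurate node never requires attention after its last activation. Otherwise it would become holding and then finished. By Lemma 4, its chosen snapshot would remain a prefix of $A$, contradicting accuracy. Therefore, in Phase 2 of every later stage,

$$d(a_m(n),a_{m'}(n))\le2\delta \tag{4}$$

whenever $\alpha_m$ and $\alpha_{m'}$ are recorded and admissible for the node, and $n\le\min(m,m')$.

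Fix a rational $\epsilon>0$. Choose an $\epsilon$-accurate node $\nu$ with guards $\beta_1,\ldots,\beta_p$, listed by increasing length. Since infinitely many $\chi_e$ are total, we may assume $p\ge1$. Next choose an $(\epsilon/p)$-accurate node $\nu'$ extending $\nu$.

Let $n$ be so large that, before the stage $s$ at which $\alpha_n$ is recorded, $\nu'$ has been activated for the last time and each of its guards has at least $i$ frozen positions. Every snapshot recorded from stage $s$ on is initially admissible for both nodes. By Lemma 4, it loses admissibility for one of them only when a guard of that node *contradicts* it, by freezing a position at which it disagrees with $A$. Safety prevents this while it is the latest snapshot.

For $1\le r\le p$, let $u_r\ge s$ be the first stage at which $\beta_r$ freezes a position. Let $\alpha_{m_r}$ be the latest snapshot after Phase 1 of that stage. Put $m_0=n$.

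A node extending $\beta_r\infty$ is visited only at stages when $\beta_r$ freezes. Hence $u_1\le\cdots\le u_p$, and at stage $u_r$ all of $\beta_1,\ldots,\beta_r$ erase their candidates. Their later candidates exceed $|\alpha_{m_r}|$. Since $\alpha_{m_r}$ is the latest snapshot from its recording through stage $u_r$, none of these $r$ guards ever contradicts it.

Let $0\le r<p$. The guards of $\nu'$ other than $\beta_1,\ldots,\beta_r$ freeze nothing at stages in $[s,u_{r+1})$. Thus $\alpha_{m_r}$ is admissible for $\nu'$ in Phase 2 of stage $u_{r+1}$. So is the latest snapshot $\alpha_{m_{r+1}}$. By (4),

$$d(a_{m_r}(n),a_{m_{r+1}}(n))\le2\epsilon/p.$$

The snapshot $\alpha_{m_p}$ remains admissible for $\nu$ forever. Comparing it with later snapshots by (4) gives $d(a_{m_p}(n),x[n])\le2\epsilon$. Altogether,

$$d(h(n),x[n])\le p\cdot\frac{2\epsilon}{p}+2\epsilon=4\epsilon$$

for all large $n$. Since $\epsilon$ was arbitrary, $x$ is coarsely computable. ∎

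## 6 Proof of Theorem 3

We use Martin's theorem [11]: $A$ is high if and only if it computes a function that eventually dominates every total computable function. The first half of the proof makes the construction of [2] effective in such a function; compare [6, Corollary 3.5]. The second half adapts an argument familiar from algorithmic randomness and logical depth [12, 13].

Suppose that $g\le_T A$ is such a dominating function. The first $n$ positions of the block $[2^n,2^{n+1})$ carry flags for $e=0,\ldots,n-1$. Flag $e$ equals $1$ if $\varphi_e$ converges within $g(n)$ steps on all strings shorter than $2^{n+1}$, and equals $0$ otherwise. At every other position $j$ of the block, put

$$x_j=\begin{cases}1-\varphi_{e(j)}(x_1^{j-1})&\text{if }e(j)<n\text{ and flag }e(j)\text{ equals }1,\\0&\text{otherwise.}\end{cases}$$

Then $x\le_T A$, and the flags occupy a set of density zero. If $\varphi_e$ is total, its flag is eventually always $1$. Hence $\varsigma_-(\varphi_e,x)\ge2^{-e-1}$.

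Given $E$, consider the predictor that reads the flags and follows the displayed rule for those finitely many $e<E$ for which $\varphi_e$ is total. Elsewhere it guesses zero. This predictor is proper. The flag of a non-total function is eventually always zero, so the upper error is at most $2^{-E}$. The process concentrated on $x$ therefore has both required properties.

Conversely, suppose that $A$ is not high and that an $A$-computable process $X$ has the second property. Given $k\ge1$, search for $n\ge k$ and $t$ such that $\varphi_{e(n)}$ converges within $t$ steps on all strings shorter than $N_n=2^{n^2}$, and

$$P\bigl(\varsigma(\varphi_{e(n)},X_1^{N_n})\ge1/k\bigr)<2^{-k}.$$

These conditions are c.e. in $A$, and the second property guarantees a solution. Let $(n_k,t_k)$ be the first one found. As $k\mapsto t_k$ is $A$-computable, some increasing computable $T$ satisfies $T(k)\ge t_k$ for all $k$ in an infinite set $K$.

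At positions in $(N_{n-1},N_n]$, let $f$ run $\varphi_{e(n)}$ for $T(n)$ steps and use its answer. Whenever no answer is obtained, $f$ guesses zero. This is a proper predictor. For $k\in K$ we have $T(n_k)\ge t_k$. Hence, with probability greater than $1-2^{-k}$,

$$\varsigma(f,X_1^{N_{n_k}})\le\frac1k+\frac{N_{n_k-1}}{N_{n_k}}.$$

By the Borel–Cantelli lemma, $\varsigma_-(f,X)=0$ almost surely. No predictor has a smaller lower error, so the first property fails. ∎

## 7 Conclusions

We have seen that the computational strength needed for almost perfect prediction without an optimal predictor depends on the criterion. The property obtained in [2] requires exactly a high oracle. For upper errors and blind predictors, any oracle below no 1-generic set suffices. More precisely,

$$\{\text{below a limit computable 1-generic}\}\subsetneq\{\text{tame}\}\subseteq\{\text{low and below a 1-generic}\}.$$

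We have not determined whether the second inclusion is strict. When approximability is strengthened to generic computability, Theorem 1 gives the exact answer among limit computable oracles.

Blindness is essential to the exceptional role of genericity. Every noncomputable limit computable oracle computes a function $g$ dominated by no computable function [8]. With this $g$, the construction of Section 6 flags each proper predictor infinitely often. All upper errors are then positive, while predictors that read the flags achieve arbitrarily small ones. Thus even limit computable 1-generic sets produce the phenomenon once the good predictors may see the past.

The proof of Theorem 2 also gives a uniformity property, since the program for $h$ is obtained effectively from $i$. Apply it to sequences that are constant on each block. From an $A$-program for a computable set we obtain, by taking majorities, an ordinary program with finitely many errors. As $A$ is low, $\emptyset'$ can find and correct them. Thus $A$ is *index guessable* in the sense of Lempp, Miller, Nies and Soskova [14]. Their sufficient condition for this property, being computable from a limit computable 1-generic set, is therefore not necessary.

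## References

[1] P. H. Algoet, "The strong law of large numbers for sequential decisions under uncertainty," *IEEE Transactions on Information Theory*, vol. 40, no. 3, pp. 609–633, 1994.

[2] D. Kalociński and T. Steifer, "An almost perfectly predictable process with no optimal predictor," in *2019 IEEE International Symposium on Information Theory*, 2019, pp. 2504–2508.

[3] D. Kalociński and T. Steifer, "On unstable and unoptimal prediction," *Mathematical Logic Quarterly*, vol. 65, 2019.

[4] C. G. Jockusch, Jr. and P. E. Schupp, "Generic computability, Turing degrees, and asymptotic density," *Journal of the London Mathematical Society*, vol. 85, 2012.

[5] R. G. Downey, C. G. Jockusch, Jr., and P. E. Schupp, "Asymptotic density and computably enumerable sets," *Journal of Mathematical Logic*, vol. 13, no. 2, 2013.

[6] D. R. Hirschfeldt, C. G. Jockusch, Jr., T. H. McNicholl, and P. E. Schupp, "Asymptotic density and the coarse computability bound," *Computability*, vol. 5, 2016. Numbering follows arXiv:1505.01901.

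[7] T. A. Slaman and R. M. Solovay, "When oracles do not help," in *Proceedings of the Fourth Annual Workshop on Computational Learning Theory*, 1991.

[8] R. I. Soare, *Turing Computability: Theory and Applications*. Springer, 2016.

[9] C. T. Chong and R. G. Downey, "Minimal degrees recursive in 1-generic degrees," *Annals of Pure and Applied Logic*, vol. 48, 1990.

[10] C. A. Haught, "The degrees below a 1-generic degree < 0′," *Journal of Symbolic Logic*, vol. 51, 1986.

[11] D. A. Martin, "Classes of recursively enumerable sets and degrees of unsolvability," *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, vol. 12, 1966.

[12] A. Nies, F. Stephan, and S. A. Terwijn, "Randomness, relativization and Turing degrees," *Journal of Symbolic Logic*, vol. 70, 2005.

[13] P. Moser and F. Stephan, "Depth, highness and DNR degrees," *Discrete Mathematics and Theoretical Computer Science*, vol. 19, no. 4, 2017.

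[14] S. Lempp, J. S. Miller, A. Nies, and M. I. Soskova, "Maximal towers and ultrafilter bases in computability theory," *Journal of Symbolic Logic*, vol. 88, 2023.
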